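# A short proof of the quasi-regression bound for heritability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Owen (2012) proved that bias corrected quasi-regression estimates the linear heritability of $d$ SNPs from $n$ subjects with no bias and with variance at most $C_1/n+C_2d^2/n^3$. We give a short proof. The estimation error is an average, over splits of the sample into two halves, of a single inner product. Given one half, that inner product is a centered sample mean. So the proof needs only the variance of a sample mean, with no fourth moment expansion and no U-statistic variance formula.

The argument gives the stronger bound $8c^4/n+5c^4d/n^2$ for a phenotype bounded by $c$, whenever the standardized predictors are uncorrelated. The theorems for additive and quadratic heritability follow by substitution.

## 1 Introduction

The SNPs that reach significance in an association study often account for little of a trait's heritability (Manolio et al., 2009). It is therefore useful to estimate the total variance explained by $d$ SNPs, even when $n$ subjects are too few to reveal the individual effects. Owen (2012, Theorem 1), building on Owen (2000), did this with mean squared error $O(1/n+d^2/n^3)$. His proof expands a sum over four subjects and two SNPs, controls it with three lemmas, and bounds the bias correction separately.

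The better rate $1/n+d/n^2$ is now known. See Dicker (2014) and Verzelen and Gassiat (2018) for Gaussian linear models, and Kong and Valiant (2018) for general responses under fourth moment conditions. The simplest earlier route that we know treats the estimate as a U-statistic and uses the variance formula of Hoeffding (1948), as in Livne et al. (2022). Written out, it expands the variance over pairs of pairs of subjects, sorts and counts them by their overlap, and bounds two variance components. Foster et al. (2019, Lemma 17) obtain tail bounds by separating the error into linear and quadratic parts and decoupling the quadratic one.

The proof below neither counts overlaps nor separates the error into parts. Its tools are old. Averaging over rearrangements of the sample and then using convexity goes back to Hoeffding (1963, Section 5). Averaging over splits into two sets is the standard proof of decoupling (Vershynin, 2018, Section 6.1). Diakonikolas et al. (2022) simplify Gaussian mean testing by using the inner product of two half-sample means. The step that we add is to factor the error as a difference of squares, so that one conditioning bounds all of it.

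## 2 Notation and models

The data are independent copies $(\boldsymbol{x}_i,y_i)$, $i=1,\dots,n$, of a pair $(\boldsymbol{x},y)\in\mathbb{R}^d\times\mathbb{R}$. Here $y$ is the centered phenotype and $\boldsymbol{x}$ holds the standardized SNPs. Every bound, including those written with $O(\cdot)$, is uniform over $n\geqslant2$ and $d\geqslant1$.

Section 3 uses only the assumptions

$$|y|\leqslant c\qquad\text{and}\qquad \mathbb{E}(\boldsymbol{x}\boldsymbol{x}^{\mathsf T})=I_d. \tag{1}$$

They hold in the setting of Owen (2012), where the phenotype is bounded and the SNPs are independent with mean 0 and variance 1.

In the ***linear*** model, $y=\beta^{\mathsf T}\boldsymbol{x}+\varepsilon$ with $\mathbb{E}(\boldsymbol{x}\varepsilon)=0$. Under (1) this says just that $\beta=\mathbb{E}(\boldsymbol{x}y)$. The quantity to be estimated is $\sigma^2_{\mathrm L}=\|\beta\|^2$. Since $0\leqslant\mathbb{E}(\varepsilon^2)=\mathbb{E}(y^2)-\|\beta\|^2$, we have $\sigma^2_{\mathrm L}\leqslant c^2$.

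## 3 Sample splitting for linear heritability

Put $\boldsymbol{w}_i=\boldsymbol{x}_iy_i$. The quasi-regression estimate of $\beta$ from a nonempty set $S$ of subjects is

$$\widetilde\beta_S=\frac1{|S|}\sum_{i\in S}\boldsymbol{w}_i,$$

and we write $\widetilde\beta$ when $S$ is the whole sample. Owen's bias corrected estimate of $\sigma^2_{\mathrm L}$ is

$$\hat\sigma^2_{\mathrm{L,BC}}
=\frac n{n-1}\Big(\|\widetilde\beta\|^2-\frac1{n^2}\sum_{i=1}^n\|\boldsymbol{x}_i\|^2y_i^2\Big)
=\frac1{n(n-1)}\sum_{i\ne i'}\boldsymbol{w}_i^{\mathsf T}\boldsymbol{w}_{i'}. \tag{2}$$

The second form holds because the correction removes exactly the terms of $\|\widetilde\beta\|^2$ with $i=i'$.

**Proposition 1.** *Assume (1), and fix $S$ and $v\in\mathbb{R}^d$. Then $\mathbb{E}(\widetilde\beta_S)=\beta$ and*

$$\mathrm{Var}(v^{\mathsf T}\widetilde\beta_S)\leqslant \frac{c^2\|v\|^2}{|S|}.$$

*Proof.* The vector $\widetilde\beta_S$ is the mean of $|S|$ independent copies of $\boldsymbol{x}y$, which has expectation $\beta$. Also $\mathrm{Var}(v^{\mathsf T}\boldsymbol{x}y)\leqslant c^2\,\mathbb{E}\big((v^{\mathsf T}\boldsymbol{x})^2\big)=c^2\|v\|^2$. □

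**Theorem 1.** *Under (1), the estimate $\hat\sigma^2_{\mathrm{L,BC}}$ is unbiased for $\sigma^2_{\mathrm L}$, and*

$$\mathbb{E}\big((\hat\sigma^2_{\mathrm{L,BC}}-\sigma^2_{\mathrm L})^2\big)=\mathrm{Var}(\hat\sigma^2_{\mathrm{L,BC}})
\leqslant\frac{8c^2\sigma^2_{\mathrm L}}{n}+\frac{5c^4d}{n^2}
\leqslant\frac{11c^4}{n}+\frac{3c^4d^2}{n^3}.$$

*Proof.* Let $m=\lceil n/2\rceil$. For a set $S$ of $m$ subjects, write $a=\widetilde\beta_S$ and $b=\widetilde\beta_{S^c}$ for the estimates from $S$ and its complement, and let

$$T_S=(a-\beta)^{\mathsf T}(b+\beta)=a^{\mathsf T}b-\sigma^2_{\mathrm L}+\beta^{\mathsf T}(a-b).$$

Average this over all such $S$. The term $a^{\mathsf T}b$ is a mean of products $\boldsymbol{w}_i^{\mathsf T}\boldsymbol{w}_{i'}$ with $i\neq i'$. By symmetry its average weights all these products equally, and so equals (2). Both $a$ and $b$ average to $\widetilde\beta$, so the last term drops out. Hence

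$$\hat\sigma^2_{\mathrm{L,BC}}-\sigma^2_{\mathrm L}=\binom nm^{-1}\sum_{|S|=m}T_S. \tag{3}$$

Now fix $S$. Since $a$ and $b$ are independent, we can condition on $b$ and apply Proposition 1 with $v=b+\beta$. This gives $\mathbb{E}(T_S)=0$ and

$$\mathbb{E}(T_S^2)\leqslant\frac{c^2}{m}\,\mathbb{E}\big(\|b+\beta\|^2\big)
=\frac{c^2}{m}\Big(\|2\beta\|^2+\sum_{j=1}^d\mathrm{Var}(b_j)\Big)
\leqslant\frac{c^2}{m}\Big(4\sigma^2_{\mathrm L}+\frac{c^2d}{n-m}\Big), \tag{4}$$

where the last step is Proposition 1 for the coordinate vectors.

The error (3) therefore has mean zero. Its mean square obeys the bound (4), because the square of an average is at most the average of the squares. The first inequality of the theorem follows from $m\geqslant n/2$ and $m(n-m)\geqslant n^2/5$. The second follows from $\sigma^2_{\mathrm L}\leqslant c^2$ and $2d/n^2\leqslant 1/n+d^2/n^3$. □

The final bound is Theorem 1 of Owen (2012), with explicit constants. They do not depend on the minor allele frequencies, since no moment of $\boldsymbol{x}$ beyond the second was used.

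The middle bound shows that $n/\sqrt d\to\infty$ suffices for consistency. Its $d/n^2$ term cannot be improved in order (Proposition 2 of the appendix). For $d\gg n$, the worst case variance thus scales as $n^{-2}$, and the eight-fold gain from doubling $n$ noted by Owen (2012) is a feature of the weaker bound. The cost of splitting is a factor of about two in the constants, compared with Hoeffding's exact formula.

## 4 Additive and quadratic heritability

Theorem 1 does not require independent predictors, so it applies directly to the larger models. Following Owen (2012), let the standardized SNPs $x_1,\dots,x_d$ be independent with three levels each. Put $\mu_{jk}=\mathbb{E}(x_j^k)$ and

$$z_j=\frac{x_j^2-\mu_{j3}x_j-1}{\sqrt{\mu_{j4}-\mu_{j3}^2-1}}.$$

For each $j$ the variables $1,x_j,z_j$ are orthonormal. By independence, so are the products formed by choosing one of these three factors for each $j$.

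The ***additive*** model has the $2d$ predictors $x_j$ and $z_j$. The ***quadratic*** model also has $x_jx_k$ for $j<k$, making $2d+d(d-1)/2\leqslant2d^2$ predictors. Both predictor vectors have the identity as their second moment matrix. Let $\sigma^2_{\mathrm A}$ and $\sigma^2_{\mathrm Q}$ be the sums of squared coefficients in the two models. Define $\hat\sigma^2_{\mathrm{A,BC}}$ and $\hat\sigma^2_{\mathrm{Q,BC}}$ by (2), with the corresponding predictor vector in place of $\boldsymbol{x}$.

**Theorem 2.** *If $|y|\leqslant c$, then $\hat\sigma^2_{\mathrm{A,BC}}$ is unbiased for $\sigma^2_{\mathrm A}$, and*

$$\mathrm{Var}(\hat\sigma^2_{\mathrm{A,BC}})\leqslant\frac{8c^4}{n}+\frac{10c^4d}{n^2}=O\Big(\frac1n+\frac{d^2}{n^3}\Big).$$

*Proof.* Use Theorem 1 with $2d$ predictors. □

**Theorem 3.** *If $|y|\leqslant c$, then $\hat\sigma^2_{\mathrm{Q,BC}}$ is unbiased for $\sigma^2_{\mathrm Q}$, and*

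$$\mathrm{Var}(\hat\sigma^2_{\mathrm{Q,BC}})\leqslant\frac{8c^4}{n}+\frac{10c^4d^2}{n^2}=O\Big(\frac1n+\frac{d^4}{n^3}\Big).$$

*Proof.* Use Theorem 1 with at most $2d^2$ predictors. □

The quadratic bias correction printed in Owen (2012) has $\|\boldsymbol{x}_i\|^4$ where (2) gives $\sum_{j<k}x_{ij}^2x_{ik}^2$. The latter is what makes the estimate unbiased. Proposition 3 of the appendix shows that the printed version also has the variance rate stated there.

## Appendix

These two propositions support side remarks in the text. Theorems 1 to 3 do not use them.

**Proposition 2.** *Let $\mathbb{E}(\boldsymbol{x}\boldsymbol{x}^{\mathsf T})=I_d$, and let $y=\pm c$ with equal probabilities, independently of $\boldsymbol{x}$. Then*

$$\mathrm{Var}(\hat\sigma^2_{\mathrm{L,BC}})=\frac{2c^4d}{n(n-1)}.$$

*Proof.* By (2), the estimate is the mean of the $\binom n2$ terms $y_iy_{i'}\boldsymbol{x}_i^{\mathsf T}\boldsymbol{x}_{i'}$ with $i<i'$. The independent signs make these terms uncorrelated with mean zero. Each has variance $c^4\,\mathbb{E}\big((\boldsymbol{x}_1^{\mathsf T}\boldsymbol{x}_2)^2\big)=c^4\,\mathbb{E}(\|\boldsymbol{x}_2\|^2)=c^4d$. □

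Owen (2012) takes the minor allele frequencies to be bounded away from zero, so that $|x_j|\leqslant K$ for a constant $K$ and all $j$.

**Proposition 3.** *In the setting of Theorem 3, suppose that $|x_j|\leqslant K$ for all $j$. If $\|\boldsymbol{x}_i\|^4$ replaces $\sum_{j<k}x_{ij}^2x_{ik}^2$ in the bias correction, then the resulting estimate has variance $O(1/n+d^4/n^3)$.*

*Proof.* That estimate is $\hat\sigma^2_{\mathrm{Q,BC}}-R$, where

$$R=\frac1{n(n-1)}\sum_{i=1}^n\Big(\|\boldsymbol{x}_i\|^4-\sum_{j<k}x_{ij}^2x_{ik}^2\Big)y_i^2.$$

The $n$ summands are independent and lie in $[0,\,c^2K^4d^2]$. Therefore

$$\mathrm{Var}(R)\leqslant\frac{c^4K^8d^4}{n(n-1)^2}\leqslant\frac{4c^4K^8d^4}{n^3}.$$

The result follows from Theorem 3 and $\mathrm{Var}(\hat\sigma^2_{\mathrm{Q,BC}}-R)\leqslant2\,\mathrm{Var}(\hat\sigma^2_{\mathrm{Q,BC}})+2\,\mathrm{Var}(R)$. □
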